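\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Bes}{\mathbb{B}^{\alpha}_{p,q}}

\begin{document}

\title{Full Support of the L\'{e}vy Adaptive B-spline Prior\\ via Coalescing Knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior for a regression function should give positive probability to every
neighborhood of every plausible truth. Park, Oh and Lee stated this property
for their L\'{e}vy Adaptive B-Spline (LABS) model, with $L_p$ neighborhoods and
a truth in a Besov space. Their argument rests on a theorem about free-knot
spline approximation. We give a short proof that uses no spline approximation
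theory. If the first knot of a B-spline of degree $k$ tends to $0$ and all the
others tend to $t$, the B-spline tends to $(x/t)^k I(x<t)$. The support theorem
thereby reduces, for every degree, to the density of step functions. The proof
covers every function in $L_p$ and every $0<p<\infty$.

\bigskip
\noindent Key words: Prior Support; B-spline; L\'{e}vy Random Measure; Besov Space.
\end{abstract}

\section{Introduction}

Consider the regression problem
\[
y_i=\eta(x_i)+\epsilon_i,\qquad
\epsilon_i\stackrel{iid}{\sim}\mathcal{N}(0,\sigma^2),\qquad i=1,\ldots,n,
\]
in which the mean function $\eta$ may contain jumps and peaks. For such
functions \citet{park2021} introduced the LABS model, under which $\eta$ is a
random finite sum of B-splines, each with its own knots. Their main theoretical
result (their Theorem 3) says that the prior gives positive probability to every
$L_p$ ball centered in a Besov space $\Bes$, where $\alpha>0$ and
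$1\le p,q<\infty$.

Earlier work on the support of such priors follows three approaches. The first
relies on spline approximation. \citet{shen2015} and \citet{belitser2014} used it
for priors whose B-splines share a knot sequence. \citet{park2021} approximate
the target by means of a Besov embedding and a theorem of \citet{petrushev1988},
expand the approximant in B-splines, prove a perturbation lemma, and bound a
Poisson probability. \citet{oh2026} went on to obtain posterior contraction rates
for a LABS prior that depends on $n$, keeps the knots apart, and includes a
degree that is high enough for the smoothness of the truth. The second approach
describes the support abstractly. \citet{rajput1993} related the supports of
certain Poisson laws to the semigroup generated by the support of the L\'{e}vy
measure, and \citet{pillai2007} related kernel priors to reproducing kernel
Hilbert spaces. One must then still show that the kernels span a dense set. The
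third approach applies to piecewise constant priors. There one approximates by a
step function and perturbs the locations and heights of its jumps, as
\citet{reiss2018} did for the compound Poisson prior.

In this paper we show that the third and most elementary approach works for
B-splines of any degree. On $(0,1)$,
\begin{equation}\label{eq:limit}
B_k(x;\bxi)\longrightarrow (x/t)^k\,I(x<t)
\qquad\text{as }\bxi\to(0,t,\ldots,t),\quad x\ne t.
\end{equation}
The linear combinations of these limits are the functions $x^k s(x)$ with $s$ a
step function, and the common factor $x^k$ can be absorbed into the measure.
This observation has two consequences.
\begin{enumerate}
\item The support theorem follows from the recursion that defines B-splines, the
density of step functions, and dominated convergence. No approximation theorem
for splines, basis theorem, partition of unity or Besov embedding is needed.
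\item The conclusion holds for all targets in $L_p$, $0<p<\infty$, and any single
degree suffices.
\end{enumerate}
The limit \eqref{eq:limit} is classical, since B-splines with only two distinct
knots are Bernstein polynomials \citep[see][]{deboor2001}. The plan of choosing a
finite expansion and then a neighborhood of its parameters is also standard, and
\citet{park2021} follow it. Our contribution is the use of \eqref{eq:limit} in
place of both their approximation step and their perturbation lemma. We are not
aware of an earlier proof of this kind. Throughout, our comparisons and theorem
numbers refer to the arXiv version of their paper.

Section~\ref{sec:lark} recalls L\'{e}vy kernel priors. Section~\ref{sec:labs}
specifies the LABS model and states the results, and Section~\ref{sec:concl}
discusses the limits of the method. All proofs are in Appendix~\ref{sec:proofs}.

\section{L\'{e}vy adaptive regression kernels}\label{sec:lark}

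The LARK model \citep{tu2006,wolpert2011} starts from a kernel $g(x,\omega)$,
$\omega\in\Omega$, and a L\'{e}vy measure $\nu$ on $\mathbb{R}\times\Omega$. With
$(\beta_j,\omega_j)$ the points of a Poisson random measure of intensity $\nu$,
it sets
\[
L=\sum_j\beta_j\delta_{\omega_j},\qquad
\eta(x)=\int_\Omega g(x,\omega)\,L(d\omega)=\sum_j\beta_j\,g(x,\omega_j).
\]
If $\nu$ has finite total mass $M>0$, the number of points is $\mathrm{Poi}(M)$.
Given that number, the points are independent with law $\nu/M$. The LABS model
is of this finite type.

\section{L\'{e}vy adaptive B-spline regression}\label{sec:labs}

\subsection{B-spline Basis}

Let $\calX$ be a bounded domain in $\mathbb{R}$, that is, a nonempty bounded open
interval. Adding the endpoints affects neither the prior nor the norms below. The
knot vectors of degree $k$ form the open set
\[
\Omega_k=\{\bxi\in\calX^{k+2}:\xi_1<\cdots<\xi_{k+2}\}.
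\]
Tied knots are left out because they have prior probability zero. The B-splines
are given by $B_0(x;\xi_1,\xi_2)=I(\xi_1\le x<\xi_2)$ and the Cox--de Boor
recursion
\begin{equation}\label{eq:rec}
\begin{aligned}
B_k(x;\bxi)={}&\frac{x-\xi_1}{\xi_{k+1}-\xi_1}\,B_{k-1}(x;\xi_1,\ldots,\xi_{k+1})\\
&+\frac{\xi_{k+2}-x}{\xi_{k+2}-\xi_2}\,B_{k-1}(x;\xi_2,\ldots,\xi_{k+2}).
\end{aligned}
\end{equation}

\subsection{Model Specification}

Fix a nonempty finite set $S$ of degrees, an intercept $\beta_0\in\mathbb{R}$,
and positive constants $a_k,b_k,\phi_k$. The LABS prior $\Pi$ of
\citet{park2021} is the law of
\begin{equation}\label{eq:model}
\eta(x)=\beta_0+\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}\,B_k(x;\bxi_{k,l}),
\end{equation}
where, independently for each $k\in S$,
\begin{gather*}
M_k\sim\mathrm{Ga}(a_k,b_k),\qquad J_k\mid M_k\sim\mathrm{Poi}(M_k),\\
(\beta_{k,l},\bxi_{k,l})\mid J_k,M_k\stackrel{iid}{\sim}
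\pi_k:=\mathcal{N}(0,\phi_k^2)\otimes\mathcal{U}(\Omega_k).
\end{gather*}
Given $M_k$, the terms of degree $k$ form a LARK expansion with the finite
L\'{e}vy measure $\nu_k=M_k\pi_k$.

\subsection{Support of LABS model}

Write $\|f\|_p=(\int_\calX|f|^p\,dx)^{1/p}$ and $\Delta_hf(x)=f(x+h)-f(x)$.

\begin{definition}
Let $\alpha>0$, $0<p,q<\infty$ and $r=\lfloor\alpha\rfloor+1$. Put
$\omega_r(f,t)_p=\sup_{0<h\le t}\|\Delta_h^rf\|_p$, where the norm is taken over
those $x$ with $x,x+rh\in\calX$. The Besov space $\Bes(\calX)$ consists of the
$f\in L_p(\calX)$ for which
$\int_0^\infty[t^{-\alpha}\omega_r(f,t)_p]^q\,dt/t<\infty$.
\end{definition}

Since $\Bes(\calX)\subset L_p(\calX)$ by definition, the following result
contains Theorem 3 of \citet{park2021}.

\begin{theorem}\label{thm:main}
Let $\Pi$ be the LABS prior \eqref{eq:model} and let $0<p<\infty$. For every
$\eta_0\in L_p(\calX)$ and every $\delta>0$,
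\[
\Pi\bigl(\eta:\|\eta-\eta_0\|_p<\delta\bigr)>0.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:pfmain}. The theorem does not extend to
$p=\infty$. Every draw equals $\beta_0$ near the ends of $\calX$, so its uniform
distance from the constant $\beta_0+1$ is at least $1$.

Theorems 1 and 2 of \citet{park2021} concern the regularity of the draws. They
play no part in the proof of Theorem~\ref{thm:main}. For completeness we record
what they say about the model \eqref{eq:model}.

\begin{proposition}[Park, Oh and Lee]\label{prop:reg}
Let $1\le p,q<\infty$. If $\bxi\in\Omega_k$ and $0<\alpha<k+1/p$, then
$B_k(\cdot;\bxi)\in\Bes(\calX)$. If $0<\alpha<\min(S)+1/p$, then
$\eta\in\Bes(\calX)$ almost surely under $\Pi$.
\end{proposition}

A direct verification is in Appendix~\ref{sec:pfreg}. Their Theorem 2 is worded
to allow infinite L\'{e}vy measures as well. These lie outside the model
\eqref{eq:model}, and an example in the same appendix shows that they require a
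further assumption.

\section{Conclusions}\label{sec:concl}

Letting knots coalesce reduces the support theorem for the LABS model to the
density of step functions. The Poisson, gamma, normal and uniform laws enter only
through two facts: every vector of counts $(J_k)_{k\in S}$ has positive
probability, and $\pi_k$ is positive on nonempty open sets. The proof therefore
applies to any other choices with these properties. Like the original theorem,
the result is qualitative. It gives no contraction rate, and it does not apply to
priors that impose a minimum knot spacing, such as that of \citet{oh2026}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

An increasing affine change of variable preserves \eqref{eq:rec} and the uniform
law of the knots, so we may take $\calX=(0,1)$. After subtracting $\beta_0$ from
$\eta$ and $\eta_0$, we may also take $\beta_0=0$.

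\begin{lemma}\label{lem:limit}
We have $0\le B_k\le2^k$. For $t\in(0,1]$ and $x\in(0,1)\setminus\{t\}$, the
limit \eqref{eq:limit} holds as $\bxi\to(0,t,\ldots,t)$ within $\Omega_k$.
\end{lemma}

\begin{proof}
By induction in \eqref{eq:rec}, $B_k(\cdot;\bxi)$ vanishes outside
$[\xi_1,\xi_{k+2})$. Hence each fraction in \eqref{eq:rec} lies in $[0,1]$
wherever the B-spline it multiplies is nonzero, and the bound follows by
induction. On $[\xi_1,\xi_2)$ the second term of \eqref{eq:rec} vanishes, so
\[
B_k(x;\bxi)=\prod_{j=2}^{k+1}\frac{x-\xi_1}{\xi_j-\xi_1},
\qquad \xi_1\le x<\xi_2,
\]
where the product is $1$ if $k=0$. If $x<t$, then eventually $\xi_1<x<\xi_2$, and
the product tends to $(x/t)^k$. If $x>t$, then eventually $x>\xi_{k+2}$, and
$B_k(x;\bxi)=0$.
\end{proof}

Fix any $k\in S$. The function $x^{-k}\eta_0(x)$ lies in $L_p(\mu)$ for the finite
measure $\mu(dx)=x^{kp}\,dx$. Step functions are dense in $L_p(\mu)$, because
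simple functions are dense and every Borel set can be approximated in
$\mu$-measure by finite unions of intervals. So there is a step function $s$ with
\[
\|x^ks-\eta_0\|_p=\|s-x^{-k}\eta_0\|_{L_p(\mu)}<\delta.
\]
Except at finitely many points, $s$ is a linear combination of indicators
$I(x<t)$. We can therefore write, almost everywhere,
\[
x^ks(x)=\sum_{l=1}^m c_l\,(x/t_l)^k\,I(x<t_l),
\qquad m\ge1,\quad c_l\in\mathbb{R},\quad t_l\in(0,1].
\]

Condition on the event that $J_k=m$ and all the other counts are zero, which has
positive probability. Then $\eta$ equals
$\eta_\theta=\sum_{l=1}^m\beta_{k,l}B_k(\cdot;\bxi_{k,l})$, where
$\theta=(\beta_{k,l},\bxi_{k,l})_{l\le m}$ has a positive density on the open set
$\Theta=(\mathbb{R}\times\Omega_k)^m$. The point
\[
\theta^*=\bigl(c_l,(0,t_l,\ldots,t_l)\bigr)_{l\le m}
\]
lies in the closure of $\Theta$. By Lemma~\ref{lem:limit}, the functions
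$\eta_\theta$ with $\theta\in\Theta$ near $\theta^*$ are bounded by one constant
$C$, and they converge almost everywhere to $x^ks$ as $\theta\to\theta^*$.
Dominated convergence, with majorant $(C+|\eta_0|)^p$, gives
\[
\|\eta_\theta-\eta_0\|_p\longrightarrow\|x^ks-\eta_0\|_p<\delta.
\]
Hence there is an open ball $U$ around $\theta^*$ such that
$\|\eta_\theta-\eta_0\|_p<\delta$ for all $\theta\in U\cap\Theta$. This set is
open and nonempty, so it has positive probability. \qed

\medskip
\noindent\emph{Remark.} The same proof works when $\calX$ is a nonempty bounded
open set that is not connected. Normalize so that $\inf\calX=0$ and
$\sup\calX=1$. Replacing $t$ by $\sup(\calX\cap(0,t))$ does not change $I(x<t)$
on $\calX$. Thus each $t_l$ can be taken in the closure of $\calX$, and
$\theta^*$ again lies in the closure of $\Theta$.

\subsection{Proof of Proposition \ref{prop:reg}}\label{sec:pfreg}

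We use the classical description of a B-spline with distinct knots
\citep[Chapter IX]{deboor2001}. The function $f=B_k(\cdot;\bxi)$ has compact
support, is a polynomial of degree at most $k$ between knots, and belongs to
$C^{k-1}(\mathbb{R})$ if $k\ge1$. Thus $f$ is bounded and $f^{(j-1)}$ is Lipschitz
for $1\le j\le k$, so that $|\Delta_h^jf|\le Ch^j$ for $0\le j\le k$.

Let $r=\lfloor\alpha\rfloor+1$, which is at most $k+1$. If $r\le k$, then
$\omega_r(f,t)_p=O(t^r)$. If $r=k+1$, then $|\Delta_h^rf|\le2Ch^k$, and
$\Delta_h^rf(x)=0$ unless $[x,x+rh]$ contains a knot. Such $x$ form a set of
measure at most $(k+2)rh$, so $\omega_r(f,t)_p=O(t^{k+1/p})$. In both cases the
exponent exceeds $\alpha$. Since $\omega_r(f,t)_p$ is also bounded in $t$, we get
$f\in\Bes(\calX)$. The second claim follows because \eqref{eq:model} is almost
surely a constant plus a finite linear combination of such functions. \qed

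\medskip
\noindent\emph{Example.} For an infinite L\'{e}vy measure, the condition
$\int(1\wedge|\beta|)\,d\nu_k<\infty$ does not imply the second claim. Take
$\calX=(0,1)$, $S=\{1\}$, $p=2$, $\alpha=3/4$ and $w_m=4^{-m}$. Let $\nu_1$ put
unit mass at $(m^{-2},(w_m,2w_m,3w_m))$ for each $m\ge1$. The condition holds, and
$\eta$ is a sum of disjointly supported hat functions of heights $N_m/m^2$, with
$N_m$ independent $\mathrm{Poi}(1)$ variables. For $h_m=w_m/2$ we have
$\Delta_{h_m}\eta=N_m/(2m^2)$ on $[w_m,w_m+h_m]$, so
\[
\omega_1(\eta,h_m)_2\ge\frac{N_m}{2m^2}\,h_m^{1/2}.
\]
Because $\omega_1$ is nondecreasing in $t$, membership in
$\mathbb{B}^{3/4}_{2,q}$ would force $\omega_1(\eta,t)_2=O(t^{3/4})$. Almost
surely $N_m\ge1$ infinitely often, so almost surely
$\eta\notin\mathbb{B}^{3/4}_{2,q}$.

\end{document}
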